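# A Randomized Long-Step Algorithm for Linear Programs and Diagonal-Plus-Low-Rank Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotone linear complementarity problems with $m$ nonnegative variables and $n$ independent equality constraints. The matrix is given in factored form as the sum of a nonnegative diagonal matrix, a symmetric positive semi-definite matrix and a skew-symmetric matrix, the last two of rank at most $k$. Let $r=1+n+k$, and let $\omega>2$ be any exponent attainable for matrix multiplication. We give a randomized path following algorithm whose expected number of real arithmetic operations per digit of accuracy is $\tilde O(mr+r^\omega)$ when the matrix is symmetric, and $\tilde O(mr^{\omega-1})$ otherwise. It starts from any interior solution, whose quality enters only through a logarithm. For dense linear programs the cost is $\tilde O(mn+n^\omega)$ per digit. The best earlier bounds known to us are $\tilde O(mn+n^{2.5})$ and $m^{\omega+o(1)}$.

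**Key Words:** linear complementarity, linear programming, path following, Lyapunov function, coordinate mirror descent, sketching.

## 1. Introduction

Given $Q\in\Re^{m\times m}$, $A\in\Re^{n\times m}$, $c\in\Re^m$ and $b\in\Re^n$, the linear complementarity problem (LCP) asks for a pair $(x,u)$ with

$$x\ge0,\qquad s=Qx+c-A^Tu\ge0,\qquad \langle x,s\rangle=0,\qquad Ax=b. \tag{1.1}$$

For symmetric $Q$ these are the optimality conditions of a quadratic program, and for $Q=0$ those of a linear program. A pair with $x>0$, $s>0$ and $Ax=b$ is an *interior solution*.

We write $X$ for the diagonal matrix formed from $x$, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean or spectral norm. The symbol $\tilde O$ hides powers of $\log(2m)$. We fix any $\omega\in(2,3]$ such that matrices of order $r$ can be multiplied in $O(r^\omega)$ operations. [One may take $\omega=2.372$ by [1]. The preprint [16] would allow any $\omega>9/4$.] An *operation* is an exact real arithmetic operation, a comparison, a square root, an exponential, a logarithm, or the drawing of a uniform random number.

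The following hypotheses are in force throughout.

**Assumption A:**

(a) $Q$ is positive semi-definite and is given in the form

$$Q=\Lambda+UU^T+J,\qquad J=V_1V_2^T=-J^T, \tag{1.2}$$

where $\Lambda$ is diagonal and nonnegative, and $U,V_1,V_2$ are $m\times k$ with $k\le m$.

(b) An interior solution $(x^0,u^0)$, with slack $s^0$, is given.

(c) The rows of $A$ are linearly independent.

Every positive semi-definite matrix has the form (1.2) with $k=m$. Put

$$r=1+n+k,\qquad w^0=X^0s^0,\qquad \mu=\frac{\|w^0\|}{\min_j w^0_j},\qquad \nu=1+\max_j\frac{Q_{jj}x^0_j}{s^0_j}.$$

Tseng [17] showed that $O(\mu\log(1/\delta))$ Newton steps lead from $(x^0,u^0)$ to an interior solution with $Xs\le\delta w^0$. Here $\mu\ge\sqrt m$, and with the best start his total is $O(m^{3.5}L)$ operations on an input of length $L$. We reach the same goal in an expected number of operations

$$\tilde O\big((mr+r^\omega)\log(2\mu\nu/\delta)\big)\ \text{ if } J=0,\qquad \tilde O\big(mr^{\omega-1}\log(2\mu\nu/\delta)\big)\ \text{ in general}.$$

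For the general problem, Kojima, Mizuno and Yoshise [13] obtained $O(m^3L)$ operations. Gordon [8] treated a class of low-rank LCPs in $O(m^{1.5}k^2)$ operations per digit. Gu, Song and Zhang [10] solved low-rank convex quadratic programs in $\tilde O(mr^{(\omega+1)/2})$ operations per digit.

The strongest earlier results concern linear programming, where there are two lines of work. Cohen, Lee and Song [6] and van den Brand [2] reached $m^{\omega+o(1)}$ operations for the known values of $\omega$, and Jiang, Kyng and Zöcklein [12] recently did so for all values. For $m$ larger than $n$, the work of Lee and Sidford [14] was followed by the bounds $\tilde O(mn+n^3)$ of [4] and $\tilde O(mn+n^{2.5})$ of [3]. Our bound $\tilde O(mn+n^\omega)$ improves on both lines by a power of $n$ whenever $\log_n m$ is a constant in $(1,3/2)$. Up to logarithms, it is the cost of reading a dense $A$ and inverting one matrix of order $n$.

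The closest work in method is [12], from which we take the overall plan. That plan is to make long steps, to use the fact that the next center is within $L_1$-distance $O(m)$, and to compute each step by randomized coordinate mirror descent with a fixed matrix. The method of [12] forms an exact $m\times m$ projection and makes $\tilde O(m^2)$ coordinate updates per step. We show that a step need only satisfy certain linear inequalities to constant accuracy, that $\tilde O(m)$ coordinate updates achieve this, and that for $J=0$ a sketch can replace the projection.

Several other tools are also borrowed: weighted targets [11], [17], sampled multiplicative updates [9], sparse subspace embeddings [15] and their use in restoring feasibility [5], and the detection of changed coordinates by sketches over dyadic time intervals [4], [7].

In §2 we say what is required of a search direction. In §3 we give the method for linear inequalities and its Lyapunov function. The algorithm is stated in §4 and its complexity is bounded in §5. In §6 we discuss starting points, and in §7 an extension and some open questions.

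## 2. Technical Preliminaries

We first recall why every $w>0$ equals $Xs$ for some interior solution. The interior solutions form an open subset of an affine space of dimension $m$. Suppose that $Ap=0$, $q=Qp-A^Tu'$ and $s_jp_j+x_jq_j=0$ for all $j$. Then $0\le\langle p,q\rangle=-\sum_js_jp_j^2/x_j$, so $p$, $q$ and $u'$ vanish. Thus $(x,u)\mapsto Xs$ has a nonsingular derivative. Monotonicity also gives

$$\langle x,s^0\rangle+\langle x^0,s\rangle\le\langle x,s\rangle+\langle x^0,s^0\rangle,$$

so this map into $(0,\infty)^m$ is proper. Its image is therefore open and closed, and is all of $(0,\infty)^m$.

Let $F$ be the $(m+k)\times m$ matrix with $\Lambda^{1/2}$ on top of $U^T$, so that $Q=F^TF+J$. Our iterates are quadruples $(x,s,u,\zeta)$ with

$$x>0,\qquad s>0,\qquad Ax=b,\qquad s=Qx+c-A^Tu-F^T\zeta. \tag{2.1}$$

To such an iterate we attach

$$w=Xs,\qquad \tau=\min\Big\{\min_jw_j,\ \frac{\|w\|_1}{256m}\Big\},\qquad h=\Big(\frac{256m\tau}{\|w\|_1}\Big)^{1/2}\in(0,1].$$

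The iterate is *admissible* if $\|\zeta\|^2\le m\tau$.

Fix an admissible iterate, and let $D$ be diagonal with entries $\sqrt{x_j/s_j}$. Replace $Q,F,J,A$ by $DQD,FD,DJD,AD$. Replace $x,s,u,\zeta,b,c$ by $\tau^{-1/2}$ times $D^{-1}x,Ds,u,\zeta,b,Dc$. This scaling takes $O(mr)$ operations and preserves (1.2) and (2.1). After it, $x$ and $s$ equal a common vector $a$, and

$$\tau=1,\qquad a\ge e,\qquad h\|a\|=16\sqrt m,\qquad \|\zeta\|\le\sqrt m. \tag{2.2}$$

Let $\mathcal L$ be the subspace of all $d=(p,q,\eta,\eta')$ such that

$$Ap=0,\qquad \eta=Fp,\qquad q=F^T\eta'+Jp-A^Tu'\ \text{ for some } u'.$$

On $\mathcal L$ we have $\langle p,q\rangle=\langle\eta,\eta'\rangle$. For $d\in\mathcal L$, the step

$$(x^+,s^+,u^+,\zeta^+)=(a,a,u,\zeta)+\theta\,(p,q,u',\eta-\eta') \tag{2.3}$$

preserves the equations in (2.1). Given $\Gamma\ge16$, call $d\in\mathcal L$ *$\Gamma$-good* if

$$p\ge-2a,\qquad q\ge-2a,\qquad p+q\ge3e-a, \tag{2.4a}$$
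$$\langle a,p+q\rangle\le-4\sqrt m\,\|a\|,\qquad \langle p,q\rangle\le\Gamma m, \tag{2.4b}$$
$$\|\eta'-\eta-\zeta\|\le\sqrt m/4. \tag{2.4c}$$

Take such a direction and put $\theta=1/\Gamma$. By (2.4a), $x^+$ and $s^+$ are positive, and $p_jq_j\ge-2a_j(p_j+q_j)-4a_j^2$. Hence

$$\begin{aligned}w_j^+&\ge(1-4\theta^2)a_j^2+\theta(1-2\theta)a_j(p_j+q_j)\\&\ge(1-\theta-2\theta^2)a_j^2+3\theta(1-2\theta)a_j .\end{aligned}$$

Since $a_j\ge1$ and $\theta\le1/16$, this gives both $w_j^+\ge1+\theta$ and $w_j^+\ge(1-9\theta/8)a_j^2$. As $\|a\|^2\ge256m$, it follows that $\tau^+\ge1-9\theta/8$. By (2.4c),

$$\|\zeta^+\|^2\le(1-3\theta/4)^2m\le m\tau^+,$$

so the new iterate is admissible. By (2.4b) and (2.2),

$$\|w^+\|_1\le\|a\|^2-4\theta\sqrt m\,\|a\|+\theta m\le(1-\theta h/6)\|a\|^2 .$$

Since $(h^+)^2=\min\{1,\,256m\min_jw_j^+/\|w^+\|_1\}$, we arrive at the following statement, which does not depend on the scaling.

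**Lemma 1** *A step of length $\theta=1/\Gamma$ along a $\Gamma$-good direction takes an admissible iterate to an admissible iterate with*

$$\|w^+\|_1\le(1-\theta h/6)\|w\|_1,\qquad (h^+)^2\ge\min\{1,(1+\theta)h^2\}.$$

We shall find good directions by approximately solving the linear inequalities

$$p_j/a_j+1\ge0,\quad q_j/a_j+1\ge0\quad(j=1,\dots,m), \tag{2.5a}$$
$$p+q+ha-4e\ge0, \tag{2.5b}$$
$$-\langle a,p+q\rangle/\|a\|-5\sqrt m\ge0, \tag{2.5c}$$
$$\pm(\eta'-\eta-\zeta)\ge0. \tag{2.5d}$$

To exhibit a small exact solution, let $\bar a=(1-h/2)a+2e$. By (2.2),

$$\bar a\le3a,\qquad \|\bar a-a\|\le10\sqrt m,\qquad \|\bar a\|\le\|a\|-6\sqrt m .$$

Take the interior solution of the scaled problem with $\bar x_j\bar s_j=\bar a_j^2$ for all $j$, and put

$$p=\bar x-a,\qquad q=\bar s-a,\qquad \eta=Fp,\qquad \eta'=\eta+\zeta.$$

This direction lies in $\mathcal L$ and satisfies (2.5a) and (2.5d). The left side of (2.5b) is $\pi=\bar x+\bar s-2\bar a$, which is nonnegative because $\pi_j=(\sqrt{\bar x_j}-\sqrt{\bar s_j})^2$. Moreover

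$$\langle p,q\rangle=\langle\eta,\eta+\zeta\rangle\ge\tfrac12\|\eta\|^2-\tfrac12m,\qquad \langle a,p+q\rangle+\langle p,q\rangle=\|\bar a\|^2-\|a\|^2 .$$

These imply $\langle a,p+q\rangle\le-6\sqrt m\,\|a\|+m/2$, and hence (2.5c). Substituting $p+q=\pi+2(\bar a-a)$ in the last identity gives

$$\langle p,q\rangle+\langle a,\pi\rangle=\|\bar a-a\|^2\le100m .$$

Thus $\|\eta\|^2$ and $\langle a,\pi\rangle$ are $O(m)$, and so are $\|\eta\|_1$, $\|\eta'\|_1$ and $\|p+q\|_1$. Finally,

$$|p_j-q_j|=(\pi_j^2+4\bar a_j\pi_j)^{1/2}\le\pi_j+1+\bar a_j\pi_j\le1+4a_j\pi_j ,$$

so $\|p-q\|_1=O(m)$. This proves the next lemma, in which the implied constants are absolute.

**Lemma 2** *At every scaled admissible iterate, (2.5) has a solution $d\in\mathcal L$ for which $\|d\|_1$, $\|\eta\|^2$ and the sum of the left sides of (2.5) are all $O(m)$.*

## 3. A Lyapunov Function for Linear Inequalities

Apart from $r$, the notation of this section is independent of §2. Call a matrix *structured* if it is given as $E_0+E_1E_2^T$, where $E_0$ has $O(1)$ nonzero entries in each row and column, and $E_1,E_2$ have $O(r)$ columns.

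Let $E$ be a structured $M\times N$ matrix with $\|E\|\le1$, let $f\in\Re^M$, and partition the rows into sets $\mathcal I$ and $\mathcal S$. Suppose that we know a number $R\ge M+N$ such that some $v^*$ satisfies

$$\|v^*\|_1\le R,\quad (Ev^*+f)_{\mathcal I}\ge0,\quad \|(Ev^*+f)_{\mathcal I}\|_1\le R,\quad \|(Ev^*+f)_{\mathcal S}\|^2\le R. \tag{3.1}$$

Given $\varepsilon\in(0,1)$, we want to satisfy the inequalities in $\mathcal I$ to within $\varepsilon$ while keeping the rows in $\mathcal S$ small in norm. In this section $\tilde O$ hides powers of $\log R$ and $1/\varepsilon$.

Put $\ell=\log(100R)$. Choose $T=O(\varepsilon^{-1}\log(100R/\varepsilon))$ with

$$T\ge8\ell,\qquad \log(60RT)+2\ell\le\varepsilon T,$$

and let $\gamma=54T$ and $K=\lceil200\gamma RT^2\rceil$.

*The process.* The state is $z=(v,\lambda,\sigma)\in\Re^N\times\Re^{\mathcal I}\times\Re^{\mathcal I}$, where $\lambda$ is a multiplier and $\sigma$ is a slack. Both are extended by zero on $\mathcal S$. Define the *signal*

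$$\beta=(\rho,g,\lambda,\sigma),\qquad \rho=Ev+f-\sigma,\qquad g=E^T\lambda,$$

and the linear map of four independent arguments

$$B(\rho,g,\lambda,\sigma)=\big(g-E^T\rho,\ \ -(\rho+Eg)_{\mathcal I}-\sigma/2,\ \ \rho_{\mathcal I}-\lambda\big).$$

The matrix $B$ is structured and $\|B\|\le3$.

We keep an accumulator $W=(W_\rho,W_g,W_\lambda,W_\sigma)$, which implicitly defines $y=BW$. We also keep a possibly outdated copy $\bar y$ of $y$. Initially $W=0$ and $\bar y=0$. Let $\psi_j=\cosh$ for the coordinates of $v$, and $\psi_j=\exp$ for those of $\lambda$ and $\sigma$. The state is determined by $\bar y$:

$$z_j=\psi_j'(\bar y_j),\qquad\text{and we put}\qquad \kappa_j=\psi_j''(\bar y_j)=\psi_j(\bar y_j).$$

Two kinds of random event occur in continuous time.

* Signal coordinate $i$ *fires* at rate $\alpha_i$, and then $\beta_i/\alpha_i$ is added to $W_i$. Here $\alpha_i=\gamma(1+\beta_i^2)$ for the coordinates of $\rho$ and $g$, and $\alpha_i=\gamma\beta_i$ for those of $\lambda$ and $\sigma$.
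* State coordinate $j$ is *refreshed* at rate $\gamma\kappa_j$, which means that $\bar y_j$ is set to $y_j$.

Each firing is followed at once by some *forced* refreshes, which are not counted as events. A firing of $\lambda_i$ or $\sigma_i$ changes a single coordinate of $y$, and that coordinate is refreshed. In addition, for every $2^l$ that divides the number of firings so far, let $W^{[l]}$ be the change in $(W_\rho,W_g,0,0)$ over the last $2^l$ firings. We refresh all $j$ with

$$|(BW^{[l]})_j|\ge\varepsilon_0:=\frac1{200(1+\log_2K)} .$$

The process stops at time $T$ or at its $K$-th event, whichever comes first. Denote this time by $t^*$.

The firings since the last refresh of coordinate $j$ split into at most $2(1+\log_2K)$ aligned dyadic blocks, and each block changed $y_j$ by less than $\varepsilon_0$. Therefore, between events,

$$\varphi:=y-\bar y\quad\text{satisfies}\quad\|\varphi\|_\infty\le0.01. \tag{3.2}$$

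*The Lyapunov function.* Let $\sigma^*=(Ev^*+f)_{\mathcal I}$, $\rho^*=Ev^*+f-\sigma^*$ and $z^*=(v^*,0,\sigma^*)$. Then $E(v-v^*)=\rho-\rho^*+\sigma-\sigma^*$ and $\langle\lambda,\rho^*\rangle=0$. Consequently

$$\begin{aligned}\langle z-z^*,B\beta\rangle&=\langle\rho-\rho^*,\lambda-\rho\rangle-\langle\lambda,\rho\rangle-\|g\|^2-\tfrac12\langle\lambda,\sigma\rangle\\&\le-\tfrac12\|\rho\|^2-\|g\|^2-\tfrac12\langle\lambda,\sigma\rangle+\tfrac12R .\end{aligned} \tag{3.3}$$

Define

$$\Phi=2R\ell+\sum_j\big[\psi_j(y_j)-z_j^*y_j+\kappa_j\varphi_j^2\big].$$

Whenever $z_j^*y_j>0$ we have $\psi_j(y_j)\ge\exp(|y_j|)/2$. Minimizing over $|y_j|$ and using $|z_j^*|\le R$ shows that $\psi_j(y_j)/2-z_j^*y_j\ge-|z_j^*|\ell$. This inequality is trivial when $z_j^*y_j\le0$. Since $\|z^*\|_1\le2R$, we get from (3.2)

$$\Phi\ge\tfrac12\sum_j\psi_j(y_j)\ge\tfrac13\|\kappa\|_1 . \tag{3.4}$$

A refresh of $j$ lowers $\Phi$ by $\kappa_j\varphi_j^2$. Forced refreshes can thus be ignored in an upper bound. The random ones contribute $-\gamma\|\kappa\varphi\|^2$ to the drift of $\Phi$, where $\kappa\varphi$ is the componentwise product.

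A firing changes $y$ by a vector $y'$ with $\|y'\|_\infty\le3/\gamma\le0.01$. Each $\log\psi_j$ is 1-Lipschitz, so Taylor's formula bounds the change in $\Phi$ by

$$\langle z-z^*+z',y'\rangle+2\sum_j\kappa_j(y_j')^2,\qquad z'_j=\psi_j'(y_j)-\psi_j'(\bar y_j)+2\kappa_j\varphi_j .$$

Here $|z'_j|\le4\kappa_j|\varphi_j|$. When weighted by the firing rates, the vectors $y'$ sum to $B\beta$. Write $\mathcal D=\|\rho\|^2+\|g\|^2$ and split $B\beta$ as $B(\rho,g,0,0)+(0,-\sigma/2,-\lambda)$. Using (3.2) on the second part gives

$$\langle z',B\beta\rangle\le12\|\kappa\varphi\|\sqrt{\mathcal D}+0.06\langle\lambda,\sigma\rangle\le144\|\kappa\varphi\|^2+\tfrac14\mathcal D+0.06\langle\lambda,\sigma\rangle .$$

The quantity $\beta_i^2/\alpha_i$ is at most $1/\gamma$ on the coordinates of $\rho,g$, and it equals $\beta_i/\gamma$ on those of $\lambda,\sigma$. The rate-weighted quadratic terms therefore sum to

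$$2\sum_i\frac{\beta_i^2}{\alpha_i}\sum_j\kappa_jB_{ji}^2\le\frac{18}\gamma\|\kappa\|_1+\frac{5}{2\gamma}\langle\lambda,\sigma\rangle .$$

Adding these estimates to (3.3), and using (3.4) and $\gamma=54T\ge144$, we conclude that

$$\text{drift of }\Phi\ \le\ -\tfrac14\mathcal D+\tfrac12R+\Phi/T . \tag{3.5}$$

All rates are bounded before $t^*$, so Dynkin's formula applies to $\exp(-t/T)\Phi$. Initially $\Phi\le4R\ell\le RT/2$. Hence, for $t\le T$,

$$\mathbb E\,\Phi(\min\{t,t^*\})\le3RT,\qquad \mathbb E\int_0^{t^*}\mathcal D\,dt\le12RT .$$

The total event rate is at most $\gamma(R+\mathcal D+6\Phi)$, so the expected number of events is at most $20\gamma RT^2$. By Markov's inequality, with probability at least $0.8$,

$$t^*=T\qquad\text{and}\qquad\Phi(T)\le30RT. \tag{3.6}$$

*The output.* Suppose that a counting process has rate $\alpha$ and predictable marks $\iota\in[-1,1]$. Then $\exp\big(\sum\iota-\int\alpha(\iota+\iota^2)\,dt\big)$ is a supermartingale. So at time $t^*$ we have $\sum\iota\le\int\alpha(\iota+\iota^2)\,dt+\ell$, except with probability $1/(100R)$.

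Apply this with the marks $\pm\beta_i/\alpha_i$ for $\rho$, the marks $\beta_i/\alpha_i$ for $\sigma$, and the marks $(\beta_i/\alpha_i)^2$ for $\rho$ and $g$. There are at most $4R$ applications, and $T/\gamma\le1$. With probability at least $0.96$ we obtain, componentwise,

$$\Big|W_\rho-\int_0^{t^*}\rho\,dt\Big|\le1+\ell,\qquad W_\sigma\le2\int_0^{t^*}\sigma\,dt+\ell, \tag{3.7}$$

and the squared increments of each coordinate of $(W_\rho,W_g)$ sum to at most $2\ell$. By the Cauchy–Schwarz inequality in each coordinate, this last property implies:

$$\text{any }K'\text{ firings change }(W_\rho,W_g)\text{ by a vector of squared norm at most }2\ell K'. \tag{3.8}$$

Assume (3.6)–(3.8). The output is

$$\hat v=\frac1T\Big(\int_0^Tv\,dt+W_g\Big),\qquad\text{so that}\qquad T(E\hat v+f)=\int_0^T(\rho+\sigma)\,dt+EW_g .$$

Let $y_\lambda=-(W_\rho+EW_g)_{\mathcal I}-W_\sigma/2$ be the block of $y$ that belongs to $\lambda$. By (3.4) and (3.6), its entries are at most $\log(60RT)$. Thus, on the rows in $\mathcal I$,

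$$T(E\hat v+f)=-y_\lambda+\Big(\int_0^T\rho\,dt-W_\rho\Big)+\Big(\int_0^T\sigma\,dt-\tfrac12W_\sigma\Big)\ge-\log(60RT)-2\ell\ge-\varepsilon T .$$

On the rows in $\mathcal S$, (3.7) and (3.8) give

$$T\|(E\hat v+f)_{\mathcal S}\|\le\|W_\rho\|+\|W_g\|+2\ell\sqrt R=\tilde O(\sqrt R).$$

*The simulation.* Because $B$ is structured, an update of $W$ or an evaluation of one $y_j$ costs $O(r)$. The integral of $v_j$ is updated whenever $v_j$ changes. All rates other than the terms $\gamma\rho_i^2$ and $\gamma g_i^2$ are known explicitly and are kept in a tree of partial sums. Two tasks remain: to sample by the squared entries of $(\rho,g)$, and to list the large entries of $BW^{[l]}$.

In both tasks the vector has the form $\xi=\xi^0+P\xi^1$, with $P$ fixed and having $O(r)$ columns. In the first, a refresh alters $O(1)$ entries of $\xi^0$, and $\xi^1$ is updated in $O(r)$ operations. In the second, $\xi^0$ has $O(2^l)$ nonzero entries, and $\xi^1$ is formed in $O(2^lr)$ operations.

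Place the coordinates at the leaves of a binary tree of depth $l_0=O(\log R)$. Draw a normalized random sign matrix $\Omega$ with $O(l_0^2\log(KR))$ rows. For each node, with leaf set $\mathcal N$, store the products $\Omega_{\mathcal N}P_{\mathcal N}$ and $\Omega_{\mathcal N}\xi^0_{\mathcal N}$ restricted to those coordinates. The setup costs $\tilde O(Rr)$, and changing an entry of $\xi^0$ costs $\tilde O(1)$. The estimate $\|\Omega_{\mathcal N}\xi_{\mathcal N}\|^2$ of $\|\xi_{\mathcal N}\|^2$ then costs $\tilde O(r)$. Call it *accurate* if its relative error is at most $1/(10l_0+10)$, and suppose for the moment that all estimates are accurate.

To list the entries with $|\xi_i|\ge\varepsilon_0$, descend into the nodes whose estimate is at least $\varepsilon_0^2/2$, and test the leaves exactly. By (3.8) this costs $\tilde O(2^lr)$, including the resulting refreshes. The total over all dyadic blocks is $\tilde O(Kr)$.

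To sample, let $\hat\xi$ be the estimate at the root, and make proposals at rate $2\gamma\hat\xi$. A proposal walks down the tree, choosing each child with probability proportional to its estimate. It reaches leaf $i$ with a probability $\pi_i$ that is computed along the way. Telescoping the product gives $\hat\xi\pi_i\ge\xi_i^2/2$. We evaluate $\xi_i$ exactly and accept with probability $\xi_i^2/(2\hat\xi\pi_i)$. Accepted proposals for $i$ then have rate exactly $\gamma\xi_i^2$. Each proposal is accepted with probability at least $1/3$, so at most $30K$ proposals are made, except with probability $0.1$.

It remains to justify using the same $\Omega$ throughout. While the estimates are accurate, the next event has exactly the prescribed law and the forced refreshes are exactly the prescribed ones, whatever $\Omega$ is. We can therefore couple the simulation with a copy of the process that is independent of $\Omega$, so that the two agree up to the first inaccurate estimate. That copy generates $O(K)$ vectors $\xi$. By the Johnson–Lindenstrauss lemma and a union bound, all their node estimates are accurate with probability at least $0.99$.

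The failure probabilities add up to less than $1/2$, and $K=\tilde O(R)$. Abandoning any run that exceeds its operation budget, we obtain:

**Lemma 3** *Let $E$ be a structured $M\times N$ matrix with $\|E\|\le1$, let $R\ge M+N$, and suppose that (3.1) holds for some $v^*$. In $\tilde O(Rr)$ operations one can compute a vector $\hat v$ which, with probability at least $1/2$, satisfies*

$$(E\hat v+f)_{\mathcal I}\ge-\varepsilon e,\qquad \|(E\hat v+f)_{\mathcal S}\|^2=\tilde O(R).$$

## 4. The Long-Step Homotopy Algorithm

We return to a scaled admissible iterate. To apply Lemma 3 to (2.5), we need structured matrices $Y$ and $Z$, of dimensions $\tilde O(m)$ and norm at most 3, with the following two properties for some $1\le\chi=\tilde O(1)$.

(i) Every $d\in\mathcal L$ equals $Yv$ for some $v$ with $Zv=0$ and $\|v\|_1\le\chi\|d\|_1$.

(ii) From any $v$ one can compute $d\in\mathcal L$, together with its multiplier $u'$, such that $\|d-Yv\|_\infty\le\chi\|Zv\|_\infty$.

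*The case $J=0$.* Let

$$H=\begin{bmatrix}A&0\\F&-I\end{bmatrix},$$

which has full row rank. Then $d\in\mathcal L$ if and only if $(p,\eta)\in\ker H$ and $(q,-\eta')=H^T(-u',\eta')$ for some $u'$.

Let $H_0$ consist of the $m$ rows of $H$ that come from $\Lambda^{1/2}$, and let $H_1$ consist of the other $n+k$ rows. The orthogonal projector $P_0$ onto $\ker H_0$ is block diagonal after a permutation, with blocks of order at most 2. Its $L_1$ and $L_\infty$ operator norms are therefore at most 2. The matrix $G=P_0H_1^T$ has full column rank and is formed in $O(mr)$ operations.

We use the sparse subspace embedding theorem of Nelson and Nguyễn [15]. It provides a random matrix $\Pi$ with $\tilde O(r)$ rows and $s_0=\tilde O(1)$ nonzero entries per column, each equal to $\pm s_0^{-1/2}$. For any fixed $G$ with at most $r$ columns, with probability at least $2/3$,

$$\|\Pi Gy\|\ge\tfrac12\|Gy\|\qquad\text{for all }y. \tag{4.1}$$

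Computing $\Pi G$ and its pseudo-inverse $(\Pi G)^+$ takes $\tilde O(mr+r^\omega)$ operations. We abandon the attempt if $\Pi G$ lacks full column rank. Put $C=G(\Pi G)^+$, and keep it as a product of these two factors. Then $C\Pi G=G$, and (4.1) gives $\|C\|\le2$.

For $v=(v_1,v_2,v_3)$, define $Yv=(p,q,\eta,\eta')$ and $Zv$ by

$$(p,\eta)=P_0v_1,\qquad (q,-\eta')=(I-P_0)v_2+Cv_3,\qquad Zv=C^Tv_1 ,$$

and let $\chi=3\sqrt{s_0}$.

For (i), take $v_1=(p,\eta)$, $v_2=(q,-\eta')$ and $v_3=\Pi P_0v_2$. Then $G^Tv_1=0$, so $Zv=0$. Also $P_0v_2$ lies in the range of $G$, so $Cv_3=P_0v_2$ and $Yv=d$. The bound on $\|v\|_1$ holds because each column of $\Pi$ has $L_1$-norm $\sqrt{s_0}$.

For (ii), replace $v_1$ by $\tilde v_1=v_1-\Pi^TC^Tv_1$ and apply $Y$. This changes $Yv$ by at most $2\sqrt{s_0}\|Zv\|_\infty$ in each coordinate. Since

$$H_1P_0\tilde v_1=G^Tv_1-(C\Pi G)^Tv_1=0,$$

we have $P_0\tilde v_1\in\ker H$. With $y=(\Pi G)^+v_3$, we also have

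$$(I-P_0)v_2+Cv_3=H_1^Ty+H_0^T(H_0H_0^T)^{-1}H_0(v_2-H_1^Ty).$$

This exhibits $(q,-\eta')$ in the range of $H^T$ and yields $u'$. The computation in (ii) costs $\tilde O(mr)$.

*General $J$.* Let $Y$ be the orthogonal projector onto $\mathcal L$, and let $Z=0$ and $\chi=1$. Properties (i) and (ii) are then immediate, so only the cost needs attention.

Consider the map $H'd=(Ap,\ Fp-\eta,\ F^T\eta'+Jp-q)$. It is structured and has full row rank. The matrix $H'H'^T$ is a positive diagonal matrix plus a matrix of rank $O(r)$. The Woodbury formula therefore gives the projector $P_1$ onto $\ker H'$ in structured form.

The space $\mathcal L$ is the direct sum of $\ker H'$ and the range of the map $A':u'\mapsto(0,A^Tu',0,0)$. Hence

$$Y=P_1+G_1(G_1^TG_1)^{-1}G_1^T,\qquad G_1=(I-P_1)A'.$$

Forming these factors and recovering $u'$ takes a bounded number of products and inversions in which at most one dimension exceeds $O(r)$. The cost is $O(mr^{\omega-1})$.

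*Computing the direction.* In either case, substitute $d=Yv$ in (2.5) and add the inequalities $\pm Zv\ge0$. These rows form $\mathcal I$. The components of $\eta$ form $\mathcal S$.

The coefficient matrix of (2.5) has norm $O(1)$. Apart from the single row (2.5c), it has $O(1)$ nonzero entries in each row and column. So the resulting matrix $E$ is structured, has norm $O(1)$, and is assembled in $\tilde O(mr)$ operations. Lemma 2 and property (i) give (3.1) with $R=\tilde O(m)$.

After dividing by a constant, apply Lemma 3 so that the undivided inequalities hold to within $1/(24\chi)$. Then use (ii) to obtain $d\in\mathcal L$. This $d$ violates each inequality in (2.5a), (2.5b) and (2.5d) by at most $1/8$, and (2.5c) by at most $\sqrt m/8$. Since $h\le1$ and $m+k\le2m$, it satisfies (2.4a), (2.4c) and the first half of (2.4b). It also has $\|\eta\|^2=\tilde O(m)$, whence

$$\langle p,q\rangle=\langle\eta,\eta'\rangle\le\|\eta\|\big(\|\eta\|+2\sqrt m\big)=\tilde O(m).$$

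An attempt thus succeeds with probability at least $1/3$. Any direction it returns lies exactly in $\mathcal L$, and (2.4) can be tested in $O(m)$ operations. Repeating until the test is passed proves the following.

**Lemma 4** *There is a fixed $\Gamma=\Gamma(m)=\tilde O(1)$, with $\Gamma\ge16$, such that a $\Gamma$-good direction can be computed at every admissible iterate. The expected number of operations is $\tilde O(mr+r^\omega)$ if $J=0$, and $\tilde O(mr^{\omega-1})$ in general.*

We can now state the algorithm, for a given $\delta\in(0,1)$.

**Long-Step Homotopy Algorithm**

*Step 0:* Start at $(x^0,s^0,u^0,0)$. Put $\vartheta=\delta\min_jw_j^0/(5\|w^0\|_1)$.

*Step t:* Scale the iterate as in (2.2) and compute a $\Gamma$-good direction by Lemma 4. Take the step (2.3) with $\theta=1/\Gamma$, and undo the scaling. If

$$\langle x,s\rangle\le\vartheta^2\min_jw_j^0/\nu, \tag{4.2}$$

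stop and return $(1-\vartheta)(x,u)+\vartheta(x^0,u^0)$.

[The final averaging absorbs the residual $\zeta$.]

## 5. Convergence Analysis

The first iterate is admissible. Since $\|w^0\|_1/\min_jw_j^0\le\mu^2$, it has $h\ge1/\mu$. By Lemma 1, the gap $\langle x,s\rangle$ never increases, and after $O(\Gamma\log(2\mu))$ steps $h$ equals 1 and stays there. From then on each step multiplies the gap by at most $1-1/(6\Gamma)$. Hence (4.2) holds after $O(\Gamma\log(2\mu\nu/\delta))$ steps.

Consider the last iterate, and write $g=\langle x,s\rangle$ and $g^0=\langle x^0,s^0\rangle$. Column $j$ of $F$ has squared norm $Q_{jj}$, and admissibility gives $\|\zeta\|^2\le g$. So (4.2) implies

$$|(F^T\zeta)_j|\le\sqrt{Q_{jj}\,g}\le\vartheta s_j^0 .$$

The slack of $(x,u)$ in the sense of (1.1) is $\hat s=s+F^T\zeta$. The returned pair therefore has slack

$$(1-\vartheta)\hat s+\vartheta s^0\ge(1-\vartheta)s>0,$$

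and it is an interior solution. To bound its gap, note that

$$\langle x-x^0,s-s^0\rangle=\|F(x-x^0)\|^2-\langle F(x-x^0),\zeta\rangle\ge-g/4 .$$

Since $g\le\vartheta^2g^0$, this gives $\langle x,s^0\rangle\le g^0+5g/4\le2g^0$. Hence

$$\langle x,\hat s\rangle\le g+\vartheta\langle x,s^0\rangle\le3\vartheta g^0.$$

The function $\langle x,Qx+c-A^Tu\rangle$ is convex on $\{Ax=b\}$. Its value at the returned pair is thus at most $4\vartheta g^0\le\delta\min_jw_j^0$. Together with Lemma 4, this establishes the main result.

**Theorem 1** *Under Assumption A, for every $\delta\in(0,1)$, the long-step homotopy algorithm stops after $\tilde O(\log(2\mu\nu/\delta))$ steps. It returns an interior solution $(x,u)$ whose gap is at most $\delta\min_jw_j^0$. In particular,*

$$0<X(Qx+c-A^Tu)\le\delta w^0 .$$

*The expected number of operations is*

$$\tilde O\big((mr+r^\omega)\log(2\mu\nu/\delta)\big)$$

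*if $Q$ is symmetric, and $\tilde O\big(mr^{\omega-1}\log(2\mu\nu/\delta)\big)$ in general.*

Suppose that the input has length $L$, that the entries of $x^0$ and $s^0$ lie between $2^{-O(L)}$ and $2^{O(L)}$, and that $\delta=2^{-O(L)}$. The bound $O(m^{3.5}L)$ of [17] is then replaced by $\tilde O((mr+r^\omega)L)$ in the symmetric case and by $\tilde O(mr^{\omega-1}L)$ in general. Both are at most $\tilde O(m^\omega L)$. [These counts do not include rounding to an exact solution.]

## 6. Algorithm Initialization

Theorem 1 needs no preliminary centering, so a crude artificial start is enough. We give the details for the linear program

$$\min\{\langle c,x\rangle\mid Ax=b,\ x\ge0\}, \tag{6.1}$$

with $n\ge1$ and without Assumption A (b). Let $\Delta\ge1$ bound the absolute values of the entries of $A$, $b$, $c$ and of some optimal solution $x^*$. For $\varepsilon\in(0,1)$, put $c'=8m^3\Delta^3/\varepsilon$ and consider

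$$\begin{array}{ll}\text{Minimize}&\langle c,x\rangle+c'x'\\ \text{subject to}&Ax+(b-Ae)x'=b,\quad \langle e,x\rangle+x''=2m\Delta,\quad x,x',x''\ge0.\end{array}$$

Its constraint matrix has full row rank. The point $(e,1,2m\Delta-m)$ with multiplier $(0,-2\Delta)$ is an interior solution, with slack $(c+2\Delta e,\ c',\ 2\Delta)$. Here $\nu=1$, $\log\mu=O(\log(2m\Delta/\varepsilon))$ and $\min_jw_j^0\le3\Delta$.

Theorem 1 with $\delta=\varepsilon/(3\Delta)$ gives a duality gap of at most $\varepsilon$. Since $x^*$ extends to a feasible point with $x'=0$,

$$\langle c,x\rangle+c'x'\le\langle c,x^*\rangle+\varepsilon .$$

It follows that $c'x'\le4m\Delta^2$, and so $\|Ax-b\|_1=x'\|b-Ae\|_1\le2m^2\Delta x'\le\varepsilon$. We record the outcome.

**Corollary 1** *Suppose that $A$ has full row rank and that a number $\Delta\ge1$ is given which bounds, in absolute value, the entries of the data and of some optimal solution $x^*$ of (6.1). For every $\varepsilon\in(0,1)$, one can compute an $x\ge0$ with*

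$$\langle c,x\rangle\le\langle c,x^*\rangle+\varepsilon,\qquad \|Ax-b\|_1\le\varepsilon$$

*in an expected number $\tilde O\big((mn+n^\omega)\log(2m\Delta/\varepsilon)\big)$ of operations.*

## 7. Conclusion and Extensions

We have replaced the Newton steps of the homotopy method by polylogarithmically many long steps per digit. Each long step is found by $\tilde O(m)$ coordinate updates of amortized cost $\tilde O(r)$. The count is so small because the residuals that set the sampling rates are the same ones that the Lyapunov function dissipates in (3.5).

In the symmetric case, upper bounds on the variables add nothing to $r$. Write each bound as an equation $x_i+x_{i'}=\text{constant}$ with its own slack variable $x_{i'}$, and place these rows in $H_0$ in §4. The blocks of $P_0$ then have order at most 4, so its $L_1$ and $L_\infty$ operator norms are still at most 2, and $H_0H_0^T$ still has blocks of bounded order. The rest of the proof is unchanged. Theorem 1 therefore holds for symmetric $Q$ without counting these equations in $n$.

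Three questions are left open. We do not know whether $\tilde O(mr+r^\omega)$ can be reached when $J\ne0$, since $\mathcal L$ then no longer splits into a subspace and its orthogonal complement. We have not exploited sparsity in $A$ or $U$. Finally, our bounds count operations on real numbers, and we have not analyzed the precision that the algorithm needs.
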